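# Limits of Moment-Based Identifiability for Interventional Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zweig, Lin, Azizi and Knowles recover the weights of an SDE with drift $A\sigma(Bx)-x$ and $r$ hidden units from stationary means and covariances, using order $r^2$ shift interventions and letting the noise variance $\epsilon$ tend to zero. We show that the limit cannot be removed when the activation $\sigma$ is unknown. At every noise level, for any finite sets of interventions and of smooth statistics, a generic model is unidentifiable: every small rotation of its weights can be offset exactly by a change of activation. This includes moments of any fixed order. For means and covariances we also find the size of the ambiguity. Two interventions recover the weights to error $O(\epsilon)$ for every $r$, one intervention leaves a non-vanishing error, and no fixed number of interventions improves on order $\epsilon$.

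## 1 Introduction

Many perturbation experiments destroy the system they measure, so a dynamical model has to be fitted to steady states. In practice each steady state is summarized by finitely many averages, most often its mean and covariance. For a linear SDE this loses nothing, because the stationary distribution is Gaussian.

Zweig et al. [2026] showed that these summaries remain informative for a two-layer drift with $r$ hidden units. With $k\gtrsim r^2$ interventions, they recover the weights to error $O(\epsilon^{1/2})$ if the activation is known and to error $o(1)$ if it is not. The second result motivates learning the activation from data. They suggest that higher moments might extend the theory to larger noise. This raises a question:

> *If the activation is unknown, can finitely many stationary statistics identify the weights at positive noise, and if not, how close can they come?*

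**Contributions.**

- We prove that no finite family of smooth statistics identifies the weights of a generic model, at any noise level and under any finite set of interventions.
- For means and covariances, we reduce the number of interventions from order $r^2$ to two and the error to $O(\epsilon)$. We prove that both are optimal.
- We show that the unknown activation causes the remaining error. With a known activation shared by all units, two interventions identify the weights exactly at small positive noise.

## 2 Setup

### 2.1 Notation

We write $a_j$ for the columns of $A$, $b_j$ for the rows of $B$, and $W=BA$. The orthogonal projection onto $\operatorname{im}A$ is $P_A$, and $P_A^\perp=I-P_A$. The distance $d_P(A,\tilde A)$ is the minimum of $\|A-\tilde A\Pi\|$ over signed permutation matrices $\Pi$. A map $\sigma:\mathbb R^r\to\mathbb R^r$ is *elementwise* if $\sigma_j$ depends only on coordinate $j$, and then we identify $\sigma'$ with the diagonal Jacobian. Let $\mathcal P$ be the set of smooth functions on $\mathbb R^n$ whose derivatives all grow at most polynomially.

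### 2.2 Interventional SDEs

Let $r\ge2$ and $n>2r$. Given known shifts $C=[c_1,\dots,c_k]$, let $\mu_i$ be the stationary distribution of

$$dX_t=\big(A\sigma(BX_t)-X_t+c_i\big)\,dt+\sqrt\epsilon\,d\mathsf B_t, \tag{1}$$

where $\mathsf B$ is standard Brownian motion, $A\in\mathbb R^{n\times r}$, $B\in\mathbb R^{r\times n}$ and $A^TA=BB^T=I$.

Fix $0<\tau<\gamma<1$ and $M,\nu>0$. Let $\mathcal E$ be the Banach space of odd elementwise $C^2$ maps with $\sigma'$ bounded and $\sigma''$ bounded and uniformly continuous, normed by $\|\sigma'\|_\infty+\|\sigma''\|_\infty$. We call $\sigma\in\mathcal E$ *admissible* if, for every $j$:

1. $\tau<\inf\sigma_j'$, $\ \sup\sigma_j'<\gamma$, $\ \sup|\sigma_j''|<M$, and $\operatorname{Var}_{g\sim\mathcal N(0,1)}(1/\sigma_j'(g))>\nu$;
2. $\sigma_j''\ne0$ almost everywhere.

These are the conditions of Zweig et al. [2026, Assumption 4.4], with the constants read as strict bounds and uniform continuity added. A *model* is a triple $(A,B,\sigma)$ with $\sigma$ admissible. Probabilistic statements refer to their sampling scheme.

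**Assumption 2.1.** $A$ and $B^T$ are independent and uniform on the Stiefel manifold, and the $c_i$ are independent standard Gaussian vectors.

## 3 Related Work

### 3.1 Identifiability from Stationary Data

Theorems 4.7 and 4.8 of Zweig et al. [2026] are the closest results to ours. We know of no later improvement for this model.

Other guarantees based on moments concern linear drifts. They use a known graph [Dettling et al., 2023], hard interventions [Salehkaleybar, 2026], or higher cumulants under non-Gaussian noise [Recke and Hansen, 2026]. Schwank and Drton [2026a,b] identify nonlinear drifts on a known graph, but from the entire stationary density.

### 3.2 Unknown Nuisance Functions

An unknown function does not in itself prevent identification from finitely many moments. In independent component analysis, cumulants up to order four generically determine the mixing matrix although the source densities are unknown [Comon, 1994]. In (1), the mean of $\mu_i$ lies in $c_i+\operatorname{im}A$ whatever the activation. Our lower bound therefore cannot follow from counting parameters.

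Cui and Xu [2026] prove a statement of similar form for latent variable models, where an unspecified latent distribution absorbs small parameter changes. There the observed law is linear in the nuisance. Constant-rank arguments in identification are classical [Rothenberg, 1971].

### 3.3 Oscillatory Perturbations

Our main construction uses the ratchet effect, in which a periodic force of mean zero produces a net drift when a second fluctuation acts on the system [Magnasco, 1993, Reimann, 2002]. It also borrows from control theory the idea of reaching new directions through highly oscillatory inputs [Liu, 1997]. The upper bound uses statistical linearization [Caughey, 1963].

## 4 Main Results

### 4.1 Arbitrary noise and arbitrary statistics

For a finite set $\mathcal F\subset\mathcal P$, define the data map

$$F(A,B,\sigma)=(\mu_if)_{i\le k,\ f\in\mathcal F}.$$

Moments, Fourier features and smoothed histograms are all of this form.

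**Theorem 4.1.** *Fix any $\epsilon>0$, any shifts $c_1,\dots,c_k$ and any finite $\mathcal F\subset\mathcal P$. An open dense set of models $(A,B,\sigma)$ has the following property. For all $O_1,O_2\in SO(r)$ sufficiently close to $I$, there is an admissible $\tilde\sigma$ with*

$$F(AO_1,\,O_2B,\,\tilde\sigma)=F(A,B,\sigma).$$

The data thus leave an $r(r-1)$-dimensional family of weights undetermined. The product $AB$, which is used as the estimate of a regulatory network, is also undetermined, since it becomes $AO_1O_2B$. For moments, the conclusion holds almost surely.

**Corollary 4.2.** *Fix $\epsilon>0$. For every $\sigma$ in a residual, hence dense, set of admissible activations, and for all $k$ and $d$, the property in Theorem 4.1 holds almost surely when $\mathcal F$ consists of all monomials of degree at most $d$.*

We sketch the argument. To first order, a rotation adds terms to the drift that couple two hidden units. A change of activation adds terms that involve one unit each, so the two effects appear distinguishable.

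However, three fast oscillations on one unit and two on another form a ratchet. Their fifth-order interaction acts on every smooth statistic like a drift that couples the two units. At a generic model, the data attainable by changing $\sigma$ form a manifold, and we show that this interaction is tangent to it. Such interactions span the effects of all infinitesimal rotations.

### 4.2 Means and covariances at small noise

Define the *ambiguity*

$$\Delta_k(\epsilon,\sigma)=\sup\big\{d_P(A,\tilde A)+d_P(B^T,\tilde B^T)\big\},$$

where the supremum runs over all models $(\tilde A,\tilde B,\tilde\sigma)$ with exactly the same $k$ means and covariances as $(A,B,\sigma)$. Any estimator based on these data has worst-case error at least $\Delta_k/2$ over those models.

**Theorem 4.3.** *Let $\sigma$ and $\sigma_\epsilon$ be admissible, with $\|\sigma_\epsilon'-\sigma'\|_\infty\to0$ as $\epsilon\to0$; for example, $\sigma_\epsilon=\sigma$. Then almost surely $\Delta_2(\epsilon,\sigma_\epsilon)=O(\epsilon)$.*

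The proof reconstructs the weights from the two covariances alone, without the means or the shift vectors. The next two results show that neither the number of interventions nor the rate can be improved.

**Proposition 4.4.** *For every admissible $\sigma$, almost surely $\liminf_{\epsilon\to0}\Delta_1(\epsilon,\sigma)>0$.*

**Theorem 4.5.** *Fix an admissible $\sigma$, any $k\ge1$ and any $\alpha>0$. There are $\kappa,\epsilon_0>0$ and deterministic admissible activations $\sigma_\epsilon$, with $\|\sigma_\epsilon'-\sigma'\|_\infty=O(\sqrt\epsilon)$, such that for each $\epsilon<\epsilon_0$,*

$$\mathbb P\big(\Delta_k(\epsilon,\sigma_\epsilon)\ge\kappa\epsilon\big)\ge1-\alpha .$$

*More precisely, with this probability every pair of rotations with $\|O_1-I\|,\|O_2-I\|\le\kappa\epsilon$ can be offset exactly by an admissible activation.*

For these activations the ambiguity has order exactly $\epsilon$, whatever the fixed $k\ge2$. It disappears if the activation is given.

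**Proposition 4.6.** *Suppose $\sigma$ is admissible and known, with $\sigma_1=\dots=\sigma_r$. Almost surely there is $\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$, the covariances under two interventions determine $(A,B)$ up to a signed permutation.*

All proofs are in Appendix A.

## 5 Discussion

Theorem 4.1 concerns statistics fixed in advance. It does not say that the two models have the same stationary distributions, and the undetectable rotations may shrink as statistics are added. It shows that an exact guarantee for learnable activations needs more than a fixed finite summary. A kernel loss such as that of Lorch et al. [2026] is not subject to this bound.

Our results have three further limitations. Corollary 4.2 holds for generic activations and does not decide any particular one. Theorem 4.5 is a minimax bound, in that the hard activation varies with $\epsilon$ inside a fixed class. Finally, the constant in Theorem 4.3 depends on the instance, whereas Zweig et al. obtain polynomial constants for a known activation. More than two interventions may still be useful for conditioning.

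## 6 Conclusion

With an unknown activation, finitely many smooth stationary statistics generically fail to identify the weights of a two-layer SDE at any positive noise level. Means and covariances identify them up to an error of order $\epsilon$, and two interventions are necessary and sufficient to reach that accuracy.

## A Proofs of Results

### Preliminaries

The first two lemmas are standard perturbation facts. Call a drift $v(x)=w(x)-x$ *contractive* if $w$ is $C^2$, has bounded second derivatives, and its Jacobian satisfies $\|Jw\|\le\gamma$. Write $\mathcal L=\frac\epsilon2\Delta+v\cdot\nabla$ for the generator, $\mu$ for the stationary law, and $X_t^x$ for the solution started at $x$. Set

$$\mathcal Gf(x)=\int_0^\infty\big(\mathbb Ef(X_t^x)-\mu f\big)\,dt .$$

**Lemma A.1.** *Let $f\in\mathcal P$, and let all drifts be contractive.*

*(a) We have $-\mathcal L\mathcal Gf=f-\mu f$. Suppose the derivatives of $w$ of orders $1,\dots,p$ are bounded, and those of $f$ are at most $(1+|x|)^m$. Then those of $\mathcal Gf$ are $\lesssim(1+|x|)^m$.*

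*(b) For a second drift $\tilde v$ with stationary law $\tilde\mu$,*

$$\tilde\mu f-\mu f=\tilde\mu\big((\tilde v-v)\cdot\nabla\mathcal Gf\big). \tag{2}$$

*(c) Suppose $w_\theta$, $Jw_\theta$ and a vector field $z_\theta$ are jointly continuous in $(\theta,x)$, and $z_\theta$ has polynomial growth locally uniformly in $\theta$. Then $\mu_\theta f$ and $\mu_\theta(z_\theta\cdot\nabla\mathcal G_\theta f)$ are continuous in $\theta$. If $z_\theta$ is a partial derivative of $w_\theta$ in $\theta$, the second expression is the corresponding derivative of the first.*

*Proof.* Solutions driven by the same noise contract at rate $1-\gamma$, and $\|X_t^x\|_{L^q}\le|x|+O_q(1)$ uniformly in $t$. The Jacobian of $x\mapsto X_t^x$ has norm at most $e^{-(1-\gamma)t}$. Each higher derivative solves the same linear equation, forced by products of at least two lower derivatives. By induction it is also $O(e^{-(1-\gamma)t})$. Differentiation under the integral and the backward equation give (a).

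Part (b) is the identity $\tilde\mu(\tilde{\mathcal L}\mathcal Gf)=0$. For (c), the same coupling and dominated convergence show that $\mu_\theta$ and $\nabla\mathcal G_\theta f$ vary continuously, with locally uniform moment and growth bounds. Difference quotients in (2) then give the derivative. ∎

**Lemma A.2.** *Let $v$ be contractive, let $z_1,\dots,z_m$ be Lipschitz vector fields, and let $f\in\mathcal P$. The stationary mean of $f$ under the drift $v+\sum t_lz_l$ is real analytic in $t$ near $0$.*

*Proof.* For $s\le1$, Grönwall's inequality gives $|X_s^x|\le e^{-(1-\gamma)s}|x|+Z$, where $Z$ is a constant multiple of $1+\sup_{s\le1}|\mathsf B_s|$. For $V(x)=e^{a|x|^2}$ with $a>0$ small, it follows that

$$\|V(X_1^x)\|_{L^2}\lesssim V(x)^b,\qquad b=e^{-(1-\gamma)}<1.$$

The time-one kernel $P$ has a positive continuous density. Harris' theorem [Hairer and Mattingly, 2011] states that a bound $PV\le V/2+\text{const}$, together with a uniform minorization on sublevel sets of $V$, makes $P^N$ converge geometrically to $\mu$ in the operator norm induced by $\sup|f|/V$. So $1$ is an isolated simple eigenvalue of $P$, and the rest of the spectrum lies in a smaller disc.

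Let $\mathcal Z_t$ be the Girsanov density on $[0,1]$ for the added drift, extended to complex $t$. For small $|t|$, Cauchy–Schwarz against an exponential supermartingale gives

$$\mathbb E|\mathcal Z_t|^2\le\Big(\mathbb E\exp\Big(O(|t|^2)\int_0^1(1+|X_s^x|^2)\,ds\Big)\Big)^{1/2}\lesssim e^{O(|t|^2)|x|^2}.$$

Hence $f\mapsto\mathbb E[f(X_1^x)\mathcal Z_t]$ is a bounded holomorphic family of operators in this norm. The spectral projection of an isolated simple eigenvalue of such a family is holomorphic [Kato, 1976, Chapter VII, §1.3]. For real $t$, that projection sends $f$ to its stationary mean. ∎

Let $x_i^*$ be the zero of the drift in (1), and put $u_i=Bx_i^*$ and $D_i=\sigma'(u_i)$. The assertion about $D_i$ below is also proved by Zweig et al.

**Lemma A.3.** *Under Assumption 2.1, $W$ has a density. Given $(A,B)$, the $u_i$ are independent and have densities, and the same holds for the diagonals of the $D_i$.*

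*Proof.* The map $(A,B)\mapsto BA$ is analytic on a connected manifold. It is a submersion where $BA=0$, and hence almost everywhere. Next, $u_i-W\sigma(u_i)=Bc_i$, and $u\mapsto u-W\sigma(u)$ is a diffeomorphism. Finally, $\sigma'$ is a local diffeomorphism outside a null set. ∎

### Proof of Theorem 4.1

For a vector field $z$, define its response

$$R[z]=\big(\mu_i(z\cdot\nabla\mathcal G_if)\big)_{i\le k,\ f\in\mathcal F}.$$

We first compute the effect of five oscillations. In this proof, $u_1$ and $u_2$ denote the first two coordinates of $u=Bx$.

Let $\chi_1,\dots,\chi_5$ be odd functions in $C_c^\infty(\mathbb R\setminus\{0\})$. Assign the indices $l=1,2,3$ to unit $j(l)=1$ and $l=4,5$ to unit $j(l)=2$. For $\omega>0$ and $\lambda\ge1$, put

$$(\omega_1,\dots,\omega_5)=(1,1,-2,\omega,-\omega),\qquad g_l(u)=\chi_l(u_{j(l)})\,e^{\mathrm i\lambda\omega_l|u_{j(l)}|}\,e_{j(l)}.$$

Each $g_l$ is smooth, odd and elementwise. For nonempty $S\subseteq[5]=\{1,\dots,5\}$, let $F_S$ be the mixed derivative of $F$ with respect to $\sigma$ in the directions $(g_l)_{l\in S}$. It exists by Lemma A.2, and we extend it to complex directions by multilinearity.

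**Lemma A.4.** *Suppose all derivatives of $\sigma$ of positive order exist and are bounded. As $\lambda\to\infty$,*

$$F_{\{4,5\}}=O(\lambda^{-2}),\qquad F_{\{1,2,3\}}=O(\lambda^{-3}),$$

*and $F_S=O(\lambda^{-5})$ for every other proper subset $S$. Moreover,*

$$F_{[5]}=\Big(\frac2{\epsilon\lambda}\Big)^4R\big[(\chi_1\chi_2\chi_3)(u_1)\,(\chi_4\chi_5)(u_2)\,z_\omega\big]+O(\lambda^{-5}),$$

*where*

$$z_\omega=\frac{12\,(W_{11}W_{12}+W_{21}W_{22})}{(1+\omega^2)^2(4+\omega^2)}\Big(W_{11}W_{12}\,a_1+(2+\omega^2)W_{21}^2\,a_2\Big). \tag{3}$$

*Proof.* Fix one intervention, with total drift $v$, and one $f\in\mathcal F$. Let $\mathcal V_l=Ag_l(Bx)\cdot\nabla$. Iterating (2) shows that the corresponding entry of $F_S$ is $\mu(\mathcal B_S\mathcal Gf)$, where

$$\mathcal B_S=\sum_{\text{orderings }(l_1,\dots,l_p)\text{ of }S}\mathcal V_{l_p}\mathcal G\cdots\mathcal G\mathcal V_{l_1}.$$

*Step 1: one application of $\mathcal V_l\mathcal G$.* Call a family $\psi=\psi_\lambda$ an *amplitude* if each of its derivatives has a polynomial bound that is uniform in $\lambda$. Let $\Theta_S=\sum_{l\in S}\omega_l|u_{j(l)}|$. Its gradient $\xi_S$ is constant on each quadrant of $(u_1,u_2)$. The phase $\Theta_S$ vanishes identically exactly when $S$ is $\{1,2,3\}$, $\{4,5\}$ or $[5]$.

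Suppose $\Theta_S\not\equiv0$, and let $\psi$ be an amplitude that vanishes near the hyperplanes where $\Theta_S$ is not smooth. The factors $\chi_l$ ensure this at every use below. Then

$$-\mathcal L(e^{\mathrm i\lambda\Theta_S}\psi)=e^{\mathrm i\lambda\Theta_S}\Big(\tfrac\epsilon2\lambda^2|\xi_S|^2-\mathrm i\lambda\,\xi_S\cdot(\epsilon\nabla+v)-\mathcal L\Big)\psi .$$

Invert the bracket by a truncated Neumann series. For any $N$, this gives amplitudes $\psi_1,\psi_2$, supported where $\psi$ is, such that

$$e^{\mathrm i\lambda\Theta_S}\psi=-\mathcal L\Big(\frac{2e^{\mathrm i\lambda\Theta_S}}{\epsilon\lambda^2|\xi_S|^2}(\psi+\lambda^{-1}\psi_1)\Big)+\lambda^{-N}e^{\mathrm i\lambda\Theta_S}\psi_2 .$$

In particular, $\mu(e^{\mathrm i\lambda\Theta_S}\psi)=O(\lambda^{-N})$. At most five derivatives are taken in all, so by Lemma A.1(a) the last term contributes $O(\lambda^{-5})$ to our expectations when $N$ is large. Dropping it, we obtain

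$$\mathcal V_l\mathcal G(e^{\mathrm i\lambda\Theta_S}\psi)=\frac{2\mathrm i}{\epsilon\lambda}\,e^{\mathrm i\lambda\Theta_{S\cup\{l\}}}\chi_l\Big(\frac{a_{j(l)}\cdot\xi_S}{|\xi_S|^2}\,\psi+\lambda^{-1}\psi_3\Big) \tag{4}$$

with $\psi_3$ an amplitude. If instead $\Theta_S\equiv0$, then $\nabla\mathcal G\psi$ is an amplitude by Lemma A.1(a).

Thus every term of $\mathcal B_S\mathcal Gf$ is $e^{\mathrm i\lambda\Theta_S}$ times an amplitude, up to dropped terms. This proves $F_S=O(\lambda^{-5})$ whenever $\Theta_S\not\equiv0$.

*Step 2: the two proper subsets with zero phase.* Work in the quadrant $u_1,u_2>0$, and write the leading $2\times2$ block of $W$ as $\left(\begin{smallmatrix}p&q\\s&t\end{smallmatrix}\right)$. The other quadrants correspond to changing the signs of its rows, which leaves (3) unchanged.

Suppose the frequencies used so far sum to $x$ on unit 1 and to $y$ on unit 2. The ratio in (4) is

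$$\frac{px+sy}{x^2+y^2}\quad\text{if }j(l)=1,\qquad\frac{qx+ty}{x^2+y^2}\quad\text{if }j(l)=2 .$$

For $\{4,5\}$, the leading coefficients sum to $t/\omega-t/\omega=0$. For $\{1,2,3\}$, they sum to

$$-p^2\sum_{l\ne l'\le3}\frac1{\omega_l\omega_{l'}}=-2p^2\,\frac{\omega_1+\omega_2+\omega_3}{\omega_1\omega_2\omega_3}=0 .$$

So $\mathcal B_{\{4,5\}}$ maps amplitudes to $\lambda^{-2}$ times amplitudes, and $\mathcal B_{\{1,2,3\}}$ maps them to $\lambda^{-3}$ times amplitudes. This gives the first two bounds.

The orderings of $[5]$ that begin with one of these subsets sum to $\mathcal B_{\{4,5\}}\mathcal G\mathcal B_{\{1,2,3\}}+\mathcal B_{\{1,2,3\}}\mathcal G\mathcal B_{\{4,5\}}$. They contribute $O(\lambda^{-5})$.

*Step 3: the remaining orderings.* Each contributes $a_{j(l_1)}$ times a product of four ratios to $z_\omega$. Identify the two copies of frequency $1$, and let $Z(\omega)$ be the sum over orderings in which $\omega$ precedes $-\omega$. Then $z_\omega=2(Z(\omega)+Z(-\omega))$.

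A nonempty sub-multiset of $\{1,1,-2\}$ is determined by its sum $x$. The possible transitions are

$$1\to2,\qquad 1\to-1,\qquad -2\to-1,\qquad 2\to0,\qquad -1\to0.$$

Let $E_x$ be the total weight of all completions from $x$ when both $\pm\omega$ have been used. Then

$$E_2=p/2,\qquad E_{-1}=-p,\qquad E_1=-p^2/2,\qquad E_{-2}=p^2/2 .$$

Let $E'_x$ be the same quantity when only $\omega$ has been used. Then $E_0'=t/\omega$, and for $x\ne0$,

$$(x^2+\omega^2)E'_x=(px+s\omega)\sum_{x\to x'}E'_{x'}+(qx+t\omega)E_x .$$

With $\pi=pq+st$, $P=1+\omega^2$ and $Q=4+\omega^2$, this gives

$$E_2'=\frac\pi Q+\frac{pt}{2\omega},\qquad E_{-1}'=\frac\pi P-\frac{pt}\omega,$$

$$E_1'=\frac\pi P\Big[(p+s\omega)\Big(\frac1P+\frac1Q\Big)-\frac p2\Big]-\frac{p^2t}{2\omega},\qquad E'_{-2}=\frac\pi Q\Big[\frac{s\omega-2p}P-p\Big]+\frac{p^2t}{2\omega}.$$

Either $\omega$ comes first, or it comes when $x\in\{1,-2,2,-1\}$. Therefore

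$$Z(\omega)=\frac s\omega(E_1'+E_{-2}')\,a_2+q\Big(E_1'-\tfrac12E_{-2}'+\tfrac p2E_2'-\tfrac p2E_{-1}'\Big)a_1 .$$

Using $Q-P=3$, the even part of $Z$ is

$$\pi s^2\Big(\frac1{P^2}+\frac2{PQ}\Big)a_2+\pi pq\Big(\frac1{P^2}-\frac1{PQ}\Big)a_1=\frac{3\pi}{P^2Q}\Big(pq\,a_1+(2+\omega^2)s^2a_2\Big).$$

Multiplying by four gives (3). ∎

*Proof of Theorem 4.1.* Let $\mathcal S\subset\mathcal E$ be the open set defined by condition 1 of admissibility. Admissible activations are dense in $\mathcal S$, because $\sigma+t\sin$ satisfies condition 2 for all but countably many $t$.

For $\sigma\in\mathcal S$, let

$$T=\{R[Ag(Bx)]:g\in\mathcal E\}$$

be the image of the derivative of $F$ in $\sigma$. Each $\mu_i$ has a density. By dominated convergence, $T$ is spanned by the responses to smooth $g$ with each $g_j$ compactly supported in any prescribed symmetric open set of full measure.

By Lemma A.1(c), $\dim T$ is lower semicontinuous in $(A,B,\sigma)$. It is a bounded integer, so the set $\mathcal O$ where it is locally constant is open and dense. We prove the theorem for all models in $\mathcal O$.

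*Step 1: ratchet responses lie in $T$.* Take a point of $\mathcal O$ where $\sigma$ is as in Lemma A.4 and

$$W_{jm}(W_{mm}W_{mj}+W_{jm}W_{jj})\ne0\qquad\text{for all }j\ne m. \tag{5}$$

Such points are dense, by mollification and Lemma A.3. Choose smooth compactly supported $h_1,\dots,h_\rho\in\mathcal E$ whose responses form a basis of $T$. For small $s$, the values $F(A,B,\sigma+\sum s_ah_a)$ form a smooth manifold through $F_0=F(A,B,\sigma)$. Write it as a graph:

$$P_T^\perp(F-F_0)=\Psi\big(P_T(F-F_0)\big),\qquad\Psi(0)=0,\quad J\Psi(0)=0 .$$

Adding five more real directions to the $h_a$ gives a smooth map whose rank is still $\rho$ near the origin. By the constant rank theorem, its values near the origin satisfy the same equation, with the same $\Psi$. Differentiating once in each new direction gives

$$P_T^\perp F_{[5]}=\sum_{\substack{\text{partitions }\{S_1,\dots,S_p\}\text{ of }[5]\\ p\ge2}}\Psi^{(p)}(0)\,[P_TF_{S_1},\dots,P_TF_{S_p}] .$$

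This identity is multilinear in the five directions, so it applies to the complex $g_l$ for every $\lambda$. By Lemma A.4, each term on the right is $O(\lambda^{-5})$. Multiplying by $\lambda^4$ and letting $\lambda\to\infty$ yields

$$R\big[(\chi_1\chi_2\chi_3)(u_1)(\chi_4\chi_5)(u_2)\,z_\omega\big]\in T .$$

By (3) and (5), $a_2$ is a linear combination of the $z_\omega$ for two values of $\omega$. The products $\chi_1\chi_2\chi_3$ range over all odd functions in $C_c^\infty(\mathbb R\setminus\{0\})$, and the products $\chi_4\chi_5$ over all even ones. Relabeling the units and using dominated convergence, we get

$$R\big[\varphi(u_m)\,\psi(u_j)\,a_j\big]\in T\qquad(j\ne m) \tag{6}$$

for all continuous odd $\varphi$ and even $\psi$ of polynomial growth.

*Step 2: rotation responses lie in $T$.* For skew-symmetric $K$ and $K'$,

$$\frac d{dt}\Big|_{t=0}Ae^{tK}\sigma(e^{tK'}u)=\sum_{j\ne m}\big(K_{jm}\,\sigma_m(u_m)+K'_{jm}\,u_m\,\sigma_j'(u_j)\big)a_j .$$

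Every summand has the form in (6). So the derivatives of $F$ along rotations lie in $T$ at a dense set of points of $\mathcal O$. These derivatives are continuous, and $T$ varies continuously on $\mathcal O$ because its dimension is locally constant. The inclusion therefore holds throughout $\mathcal O$.

*Step 3: integration.* Fix a model in $\mathcal O$. Choose $h_1,\dots,h_\rho$ as before, now with $j$th components compactly supported in $\{\sigma_j''\ne0\}$. Then $\sigma+\sum s_ah_a$ is admissible for small $s$. The map

$$\Phi(O_1,O_2,s)=F\Big(AO_1,\ O_2B,\ \sigma+\sum s_ah_a\Big)$$

is $C^1$. Near $(I,I,0)$, Step 2 shows that all its partial derivatives lie in the image of $\partial_s\Phi$.

Let $P_T$ be the projection at the base point. It is injective on the image of $\partial_s\Phi$ at nearby points. The implicit function theorem gives $s(O_1,O_2)$, with $s(I,I)=0$, along which $P_T\Phi$ is constant. By injectivity, the derivative of $\Phi$ along this solution vanishes, so $\Phi$ is constant too. ∎

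### Proof of Corollary 4.2

Fix $k$ and $d$, and let $\rho(\sigma)$ be the maximum of $\dim T$ over $(A,B,C)$. This is a bounded lower semicontinuous integer, so it is locally constant on an open dense subset of $\mathcal S$. For $\sigma$ in that subset, choose $\rho(\sigma)$ directions and a $\rho(\sigma)\times\rho(\sigma)$ minor of their responses that is nonzero for some $(A,B,C)$.

This minor is analytic in $(A,B,C)$. To see this, write $B=B_0O$ with $B_0$ fixed and $O\in SO(n)$. With activation $\sigma+tg$, the process $OX$ has drift

$$OA(\sigma+tg)(B_0x)-x+Oc_i.$$

This lies in a fixed finite-dimensional space of Lipschitz fields, with coefficients polynomial in $(O,A,c_i,t)$. By Lemma A.2, the moments of $OX$ are analytic in these variables, and hence so are those of $X$.

The parameter manifold is connected, so the minor is almost surely nonzero. Wherever it is nonzero, $\dim T$ equals $\rho(\sigma)$ at all nearby triples, so $(A,B,\sigma)\in\mathcal O$.

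Finally, the measure of $\{|u|\le N:\sigma_j''(u)=0\}$ is upper semicontinuous in $\sigma$. The admissible activations therefore form a dense $G_\delta$ subset of $\mathcal S$, and so a Baire space. Intersect the open dense sets over all $k$ and $d$. ∎

### A small-noise expansion

Put $\delta=\sqrt{\epsilon/2}$. Consider a drift $A\phi(Bx)-x+c$, where $\phi$ is $\gamma$-Lipschitz but need not be elementwise. Fix a point $x^*=c+Ay^*$ and a diagonal matrix $D$ with entries in $[\tau,\gamma]$. Define $H$ by

$$\phi(Bx^*+\delta z)=y^*+\delta Dz+\delta^2H(z).$$

Let $\xi$ be the stationary solution of $d\xi=-\xi\,dt+\sqrt2\,d\mathsf B$, and let $\eta=B\xi$. The stationary solution of the SDE is $X=x^*+\delta(AY+\xi)$, where

$$\dot Y=-Y+DU+\delta H(U),\qquad U=WY+\eta .$$

The process $Y$ is a functional of $\eta$, which is independent of $\xi-B^T\eta$. With $G=\operatorname{Cov}(Y,\eta)$ and $\Gamma=\operatorname{Cov}(Y)$, we therefore have

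$$\delta^{-2}\operatorname{Cov}(X)=I+A\Gamma A^T+AGB+B^TG^TA^T. \tag{7}$$

Define

$$\mathcal N(H)=\big(\operatorname{Cov}(H(U),\eta),\ \operatorname{sym}\operatorname{Cov}(H(U),Y)\big).$$

Stationarity gives

$$\begin{aligned}0&=(DW-I)\,\mathbb EY+\delta\,\mathbb EH(U),\\ 0&=(DW-2I)G+D+\delta\,\mathcal N_1,\\ 0&=\operatorname{sym}\big((DW-I)\Gamma+DG^T\big)+\delta\,\mathcal N_2 .\end{aligned} \tag{8}$$

Since $\|DW\|\le\gamma$, these equations have unique solutions. Thus $\mathbb EH(U)$ and $\mathcal N(H)$ determine the mean and covariance of $X$, and (7) is an affine function of $\delta\mathcal N(H)$.

Let $Y^0,U^0$ be the centered Gaussian processes obtained for $H=0$, and put $R(s)=e^{(DW-I)s}$. For elementwise $h$, let

$$\beta_{jq}(h)=\mathbb E\,h_j^{(q)}(U_j^0),\qquad Y^1(t)=\int_0^\infty R(s)\,h(U^0(t-s))\,ds .$$

Derivatives beyond the smoothness of $h$ are understood through Gaussian integration by parts, so the $\beta_{jq}$ are rescaled Hermite coefficients. Write $\beta_q=(\beta_{jq})_j$.

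We regard $\mathcal N$ as a linear form on pairs $(\Lambda,\Xi)$ of $r\times r$ matrices with $\Xi$ symmetric. With $\zeta=\Lambda\eta+\Xi Y^0$, define the linear forms

$$\ell_j=\operatorname{Cov}(U_j^0,\zeta_j),\qquad\mathcal Q(h)=\sum_j\Big(\operatorname{Cov}\big(h_j(U_j^0),(\Xi Y^1)_j\big)+\mathbb E\big[h_j'(U_j^0)(WY^1)_j\,\zeta_j\big]\Big).$$

**Lemma A.5.** *Let $\delta\le1$ and $H=h+\delta e$. Suppose that $h$ is elementwise with $|h(0)|,|h'(0)|,\|h''\|_\infty\le K$, and that $|e(z)|\le b(1+|z|^2)$ with $b\le K$. Then*

$$\mathbb EH(U)=\beta_0(h)+O(\delta),\qquad\mathcal N(H)=\sum_j\beta_{j1}(h)\,\ell_j+\delta\,\mathcal Q(h)+O(\delta b+\delta^2).$$

*The constants depend only on $r,\gamma,K$.*

*Proof.* The map $z\mapsto Dz+\delta H(z)$ is $\gamma$-Lipschitz and bounded at $0$, so $Y$ and $U$ are bounded in every $L^p$. Variation of constants gives

$$Y(t)=Y^0(t)+\delta\int_0^\infty R(s)H(U(t-s))\,ds .$$

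Hence $Y=Y^0+O(\delta)$ in every $L^p$. Substituting this back gives $Y=Y^0+\delta Y^1+O(\delta^2)$. Taylor's theorem then yields

$$H(U)=h(U^0)+\delta h'(U^0)WY^1+O(\delta b+\delta^2).$$

Insert these expansions into $\mathcal N$. By Gaussian integration by parts, the leading term is $\sum_j\operatorname{Cov}(h_j(U_j^0),\zeta_j)=\sum_j\beta_{j1}\ell_j$. ∎

Let $\Omega(A,B,D)$ be the solution of the Lyapunov equation

$$(N-I)\Omega+\Omega(N-I)^T+2I=0,\qquad N=ADB.$$

**Lemma A.6.** *For every model and intervention, there is a diagonal $\bar D$ with entries in $[\tau,\gamma]$ such that*

$$\bar D=\sigma'(Bx^*)+O(\delta),\qquad\delta^{-2}\operatorname{Cov}(X)=\Omega(A,B,\bar D)+O(\epsilon).$$

*Here $x^*$ is the zero of the drift, and the constants depend only on $r,\gamma,M$.*

*Proof.* Expand at $x^*$ with $D=\sigma'(Bx^*)$. Then $H=h$ satisfies $h(0)=h'(0)=0$ and $\|h''\|_\infty\le M$. The linear map $z\mapsto\operatorname{diag}(\beta_1(h))z$ has the same $\beta_1$ as $h$. It corresponds to a linear drift with slopes

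$$\bar D=D+\delta\operatorname{diag}(\beta_1)=\mathbb E\,\sigma'(Bx^*+\delta U^0).$$

By Lemma A.5, the two values of $\delta\mathcal N$ differ by $O(\delta^2)$. Now use (7) and (8). ∎

### Proof of Theorem 4.3

A matrix is *cyclic* if its minimal and characteristic polynomials agree. Non-cyclic matrices form a closed algebraic set.

**Lemma A.7.** *Let $S_1,S_2$ be invertible symmetric operators on a Euclidean space of dimension $2r$. Suppose both vanish as bilinear forms on $E^\perp$, where $\dim E=r$. Then the characteristic polynomial of $T=S_2S_1^{-1}$ is $q^2$ for a monic polynomial $q$. If $T$ is cyclic, then $E=\ker q(T)$.*

*Proof.* In the decomposition $E\oplus E^\perp$,

$$S_i=\begin{pmatrix}*&K_i\\K_i^T&0\end{pmatrix},\qquad T=\begin{pmatrix}K_2K_1^{-1}&*\\0&K_2^TK_1^{-T}\end{pmatrix}.$$

The two diagonal blocks have the same characteristic polynomial $q$, and $E\subseteq\ker q(T)$ by Cayley–Hamilton. If $T$ is cyclic, this kernel has dimension $\deg q=r$. ∎

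*Proof of Theorem 4.3.* Let $\Omega_i=\Omega(A,B,D_i)$ and $N_i=AD_iB$ for $i=1,2$. The Lyapunov equation can be written in two ways:

$$S_i:=\Omega_i-I=\tfrac12(N_i\Omega_i+\Omega_iN_i^T),\qquad S_i^\#:=\Omega_i^{-1}S_i\Omega_i^{-1}=\tfrac12(\Omega_i^{-1}N_i+N_i^T\Omega_i^{-1}). \tag{9}$$

Almost surely, $\mathcal V=\operatorname{im}[A,B^T]$ has dimension $2r$. For the linear drift, (8) gives $G=(2I-D_iW)^{-1}D_i$, which is invertible. By (7), $S_i$ then has range $\mathcal V$. So does $S_i^\#$, because $\Omega_i$ preserves $\mathcal V$.

Restrict all these operators to $\mathcal V$, and put $T=S_2S_1^{-1}$ and $T^\#=S_2^\#(S_1^\#)^{-1}$.

*Step 1: $T$ and $T^\#$ are almost surely cyclic.* In the basis $[A,B^T]$, their entries are rational in $(W,D_1,D_2)$. By Lemma A.3, it suffices to give one point where both are cyclic.

Take $W=0$. The operators split over the orthogonal planes spanned by $(a_j,b_j)$. On a plane with slope $d$,

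$$S=\frac d2\begin{pmatrix}d&1\\1&0\end{pmatrix},\qquad S^\#=\frac{2d}{4+d^2}\begin{pmatrix}0&1\\1&-d\end{pmatrix}.$$

For slopes $d_1\ne d_2$ under the two interventions, this gives

$$T=\frac{d_2}{d_1}\begin{pmatrix}1&d_2-d_1\\0&1\end{pmatrix},\qquad T^\#=\frac{d_2(4+d_1^2)}{d_1(4+d_2^2)}\begin{pmatrix}1&0\\d_1-d_2&1\end{pmatrix}.$$

Let $D_1=d_1I$, and let $D_2$ have distinct entries, all different from $d_1$. Since $d/(4+d^2)$ is increasing on $(0,1)$, each operator consists of Jordan blocks with distinct eigenvalues. Both are therefore cyclic.

*Step 2: reconstruction.* By (9), the forms $S_i$ vanish on $(\operatorname{im}A)^\perp$, and the forms $S_i^\#$ vanish on $(\operatorname{im}B^T)^\perp$. Lemma A.7 recovers both $\operatorname{im}A$ and $\operatorname{im}B^T$.

The range of $S_1$ has dimension $2r$, so (9) also gives

$$\mathcal V=\operatorname{im}A\oplus\Omega_1\operatorname{im}B^T. \tag{10}$$

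If $\Pi$ projects onto the first summand along the second, then $N_1=2\Pi S_1\Omega_1^{-1}$. Finally, $N_1=AD_1B$ is a singular value decomposition. Its nonzero singular values are almost surely distinct, so it determines $A$ and $B$ up to a common signed permutation.

*Step 3: stability.* The rank, cyclicity and distinctness conditions persist near $(\Omega_1,\Omega_2)$ among pairs generated by parameters $(A',B',D_1',D_2')$. So the reconstruction is valid for *every* parameter whose pair lies in some fixed neighborhood of $(\Omega_1,\Omega_2)$.

The reconstruction is Lipschitz on a small enough neighborhood. Indeed, the coefficients of $q$ are polynomials in those of $q^2$. The other operations are pseudoinverses and kernels at constant rank, projection along a complement, and singular vectors for simple singular values. All of these are smooth.

Now apply Lemma A.6 to $(A,B,\sigma_\epsilon)$ and to any model $(\tilde A,\tilde B,\tilde\sigma)$ with the same covariances. We obtain diagonal matrices $\bar D_i$ and $\tilde D_i$ with

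$$\bar D_i\to D_i,\qquad\Omega(A,B,\bar D_i)-\Omega(\tilde A,\tilde B,\tilde D_i)=O(\epsilon),$$

uniformly over the second model. For small $\epsilon$, both pairs lie in the neighborhood, and the Lipschitz bound finishes the proof. ∎

### Proof of Proposition 4.4

We adapt the skew-symmetric perturbation from the linear lower bound of Zweig et al. Drop the intervention index. Almost surely, $D$ has distinct entries, (10) holds, and $\sigma_j''(b_j\cdot x^*)\ne0$ for all $j$.

Let $\mathcal T$ be the space of symmetric matrices $E$ with range in $\mathcal V$ and $P_A^\perp EP_A^\perp=0$. Fix a small skew-symmetric $K\ne0$. For $(y,E)$ in a small ball of $\operatorname{im}A\times\mathcal T$, define

$$\tilde N=\big(N\Omega+AKA^T+P_AE(2I-P_A)\big)(\Omega+E)^{-1}.$$

Then $\tilde N(\Omega+E)+(\Omega+E)\tilde N^T=2(\Omega+E-I)$. So $\Omega+E$ solves the Lyapunov equation for $\tilde N$.

Take the singular value decomposition $\tilde N=\tilde A\tilde D\tilde B$ close to $ADB$. It depends continuously on $(y,E)$, and it satisfies $\operatorname{im}\tilde A=\operatorname{im}A$ and $\operatorname{im}\tilde B^T\subset\mathcal V$.

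For each $j$, fix two smooth odd functions, compactly supported in $\{\sigma_j''\ne0\}$, that equal $1$ and $u$ respectively near $u=b_j\cdot x^*$. Adding small multiples of them to $\sigma_j$ gives an admissible $\tilde\sigma$, continuous in $(y,E)$, for which the new drift vanishes at $x^*+y$ and has slopes $\tilde D$ there.

By (8) and Lemma A.6, the mean and rescaled covariance of the new model differ from the true ones by $(y,E)+O(\delta)$, uniformly on the ball. This difference is continuous in $(y,E)$. It lies in $\operatorname{im}A\times\mathcal T$, by (7) and because both means lie in $c+\operatorname{im}A$. Brouwer's theorem gives a zero with $(y,E)=O(\delta)$.

As $\epsilon\to0$, the corresponding $\tilde N$ tends to $N+AKA^T\Omega^{-1}$. By (10), the row space of this limit differs from that of $B$. Hence $d_P(B^T,\tilde B^T)$ stays bounded away from zero. ∎

### Proof of Theorem 4.5

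We first show that the terms in Lemma A.5 can move $\mathcal N$ in every direction. Let $\rho_{jm}(s)=\operatorname{Cov}(U_j^0(s),U_m^0(0))$, and define the linear forms

$$J_{jm}^q=\int_0^\infty\Big[(\Xi R(s))_{jm}\,\rho_{jm}(s)^q+q\,(WR(s))_{jm}\,\rho_{jm}(s)^{q-1}\operatorname{Cov}\big(\zeta_j(s),U_m^0(0)\big)\Big]ds .$$

Substitute the definition of $Y^1$ into $\mathcal Q$ and integrate by parts in $\zeta_j$. The term in which the derivative falls on $h_j'$ is a multiple of $\ell_j$. To the other terms apply Mehler's formula,

$$\mathbb E\big[h_j(U_j^0(s))\,h_m(U_m^0(0))\big]=\sum_{q\ge0}\frac{\beta_{jq}\beta_{mq}}{q!}\rho_{jm}(s)^q,$$

and its analogue for $h'$. This gives

$$\mathcal Q(h)\equiv\sum_{q\ge1}\frac1{q!}\sum_{j,m}\beta_{jq}\beta_{mq}J_{jm}^q\quad\text{modulo }\operatorname{span}(\ell_1,\dots,\ell_r). \tag{11}$$

**Lemma A.8.** *There is a set $\mathcal I$ of $r+3\binom r2$ even integers $q\ge4$, each assigned a unit $m(q)$, such that for almost every $(W,D,(\beta_q)_{q\in\mathcal I})$ with $\|DW\|<1$, the forms*

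$$\ell_j\quad(j\le r),\qquad\sum_j\beta_{jq}\big(J^q_{j,m(q)}+J^q_{m(q),j}\big)\quad(q\in\mathcal I) \tag{12}$$

*are a basis of the linear forms in $(\Lambda,\Xi)$.*

*Proof.* The number of forms equals the dimension, $r^2+r(r+1)/2$. Their determinant is analytic on a connected domain, so one point where it is nonzero suffices.

Take $D=I$ and $W=tw$ with $t\to0$. Here $w$ has zero diagonal, and $w_{jm}=3/2$, $w_{mj}=1/2$ for $j<m$. At $t=0$ and for $s\ge0$,

$$\operatorname{Cov}(Y^0(s),\eta(0))=(s+\tfrac12)e^{-s}I,\qquad\operatorname{Cov}(\eta(s),Y^0(0))=\tfrac12e^{-s}I .$$

It follows that

$$\ell_j\to\Lambda_{jj}+\tfrac12\Xi_{jj},\qquad J_{jj}^q\to\frac{\Xi_{jj}}{q+1}. \tag{13}$$

For $j\ne m$, we have $\rho_{jm}(s)/t\to p_{jm}(s):=e^{-s}(1+w_{jm}s)$. Hence

$$t^{-q}J_{jm}^q\to\int_0^\infty\Big[\Xi_{jm}e^{-s}p_{jm}^q+q\,w_{jm}e^{-2s}p_{jm}^{q-1}\big(\Lambda_{jm}+(s+\tfrac12)\Xi_{jm}\big)\Big]ds .$$

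Put $I_{jm}^q=q\int_0^\infty e^{-2s}p_{jm}^{q-1}\,ds$. Using $-\int_0^\infty(e^{-s}p_{jm}^q)'\,ds=1$, we obtain

$$t^{-q}(J_{jm}^q+J_{mj}^q)\to2\,\Xi_{jm}+I_{jm}^qL_{jm}+I_{mj}^qL_{mj}, \tag{14}$$

where $L_{jm}=w_{jm}\Lambda_{jm}+(\tfrac32w_{jm}-1)\Xi_{jm}$.

Let $j<m$. Since $\max p_{jm}>1$, we have $I_{jm}^q\to\infty$ as $q\to\infty$. On the other hand,

$$I_{mj}^q=q\int_0^\infty e^{-(q+1)s}(1+s/2)^{q-1}\,ds\le\frac{2q}{q+3}<2,$$

and substituting $s=x/q$ shows that $I_{mj}^q\to2$. So the three sequences $1$, $I_{jm}^q$ and $I_{mj}^q$ are linearly independent on every infinite set of integers $q$.

For each pair $j<m$, we can therefore choose three unused even $q\ge4$ for which the limits (14) span the same space as $\Lambda_{jm},\Lambda_{mj},\Xi_{jm}$. For these $q$, set $m(q)=m$ and $\beta_q=e_j$. For each unit $j$, choose one more unused even $q\ge4$, and set $m(q)=j$ and $\beta_q=e_j$. By (13) and (14), the rescaled forms (12) converge to a basis. They are therefore a basis for small $t\ne0$. ∎

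*Proof of Theorem 4.5.* We may assume $\alpha<1$. Throughout, $x_i^*$, $u_i$ and $D_i$ refer to the fixed activation $\sigma$, and $u_{ij}$ is coordinate $j$ of $u_i$.

*Step 1: the hard activation.* Choose smooth even cutoffs $\chi_j$, compactly supported in $\{\sigma_j''\ne0\}$. Make them large enough that, with probability greater than $1-\alpha/2$, $\chi_j=1$ near $u_{ij}$ for all $i,j$. Define

$$\sigma_{\epsilon,j}(u)=\sigma_j(u)+\delta^2\chi_j(u)\,g_j(u/\delta),\qquad g_j(z)=\sum_{l=1}^{|\mathcal I|}t_{jl}\sin(lz).$$

For small coefficients $t$ and small $\delta$, this is admissible, and $\|\sigma_\epsilon'-\sigma'\|_\infty=O(\delta)$.

Let $\theta_i=u_i/\delta\bmod2\pi$. Expand intervention $i$ at $x_i^*$ with slopes $D_i$, and call the resulting function $H_i$. On the event above, $H_i$ satisfies the hypotheses on $h$ in Lemma A.5. It differs by $o(1)$, locally in $C^2$, from

$$h_i(z)=\tfrac12\sigma''(u_i)z^2+g(\theta_i+z),$$

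with operations taken elementwise. For $q\in\mathcal I$,

$$\beta_{jq}(h_i)=(-1)^{q/2}\sum_lt_{jl}\,l^q\,e^{-l^2\operatorname{Var}(U_j^0)/2}\sin(l\theta_{ij}).$$

The generalized Vandermonde matrix $(l^q)$ is invertible. So $t\mapsto(\beta_q)_{q\in\mathcal I}$ is a linear bijection for almost every $\theta_i$.

Treat $\theta$ for the moment as a free variable. Call $(A,B,C,\theta)$ *good* if:

- $\chi_j=1$ near $u_{ij}$ for all $i,j$;
- for each $j$, the numbers $|u_{ij}|$ are nonzero and distinct;
- for each $i$, the forms (12) at $(W,D_i,\beta(h_i))$ are a basis.

The good set is open. By Lemmas A.3 and A.8 and Fubini's theorem, we can fix a small $t$ for which it has probability greater than $1-\alpha/2$ when $\theta$ is uniform and independent of $(A,B,C)$.

*Step 2: corrections.* Fix a good point. For intervention $i$, consider the following elementwise polynomials:

- the constants $e_j$;
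- the linear maps $z_je_j$;
- for each $q\in\mathcal I$, the degree-$q$ Hermite polynomial for the law of $U^0_{m(q)}$, placed in coordinate $m(q)$.

Multiply them by a common wide even cutoff to obtain $\psi_j^0$, $\psi_j^1$ and $\psi_q$. For coefficients $x=(x^0,x^1,(x_q))$, put

$$\psi_x^+=\sum_jx_j^0\psi_j^0+\sum_qx_q\psi_q,\qquad\psi_x^-=\sum_jx_j^1\psi_j^1,$$

$$\Phi_i(x)=\Big(\beta_0(\psi_x^+),\ \ \sum_j\beta_{j1}(\psi_x^-)\,\ell_j+\mathcal Q(h_i+\psi_x^+)-\mathcal Q(h_i)\Big).$$

This is a quadratic map with $\Phi_i(0)=0$. Without the cutoff, its derivative at $0$ is block triangular, and it is invertible by (11) and (12). It stays invertible for a sufficiently wide cutoff.

Let $\Phi=(\Phi_i(x_i))_{i\le k}$, and let $\mathcal J$ be its derivative at $0$. Fix a small closed ball on which $|x-\mathcal J^{-1}\Phi(x)|\le|x|/2$. With $\psi_i=\psi_{x_i}^++\delta\psi_{x_i}^-$, define

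$$\tilde\sigma_j(u)=\sigma_{\epsilon,j}(u)+\delta^2\sum_i\Big[\psi_{ij}\Big(\frac{u-u_{ij}}\delta\Big)-\psi_{ij}\Big(\frac{-u-u_{ij}}\delta\Big)\Big].$$

For small $\delta$, the added bumps have disjoint supports inside $\{\chi_j=1\}$, where $|\sigma_{\epsilon,j}''|$ is bounded below. So $\tilde\sigma$ is admissible if the ball is small enough. For data near the good point, we use the same functions $\psi$, centered at the actual $u_{ij}$.

*Step 3: exact matching.* Let $\|O_1-I\|,\|O_2-I\|\le\kappa\epsilon$. The model $(AO_1,O_2B,\tilde\sigma)$ has drift $A\phi(Bx)-x+c_i$, where $\phi(u)=O_1\tilde\sigma(O_2u)$. The difference $E=\phi-\tilde\sigma$ satisfies

$$|E(u)|\le2\kappa\epsilon|u|,\qquad\|JE(u)\|\le\kappa\epsilon(2+M|u|).$$

Expanding at the same $x_i^*$ and $D_i$ gives

$$\tilde H_i=H_i+\psi_i+\delta^{-2}E(u_i)+\delta e_i,\qquad|e_i(z)|\lesssim(\kappa+\delta)(1+|z|^2).$$

The constant $\delta^{-2}E(u_i)$ is $O(\kappa)$. The term $\delta e_i$ collects the variation of $E$ and the other bumps, which are bounded and supported where $|z|\gtrsim1/\delta$.

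Since $\psi^+$ is even, $\beta_1(\psi^+)=0$. Lemma A.5, applied to each model with its own stationary process, now gives

$$\tilde\Phi(x):=\Big(\mathbb E\tilde H_i-\mathbb EH_i,\ \ \delta^{-1}\big(\mathcal N(\tilde H_i)-\mathcal N(H_i)\big)\Big)_{i\le k}=\Phi(x)+O(\kappa)+o(1).$$

The $o(1)$ term is uniform on the ball, as $\delta\to0$ and $(A,B,C,\theta)$ tends to the good point.

So on a neighborhood of the good point, for small $\kappa$ and $\delta$, the continuous map $x\mapsto x-\mathcal J^{-1}\tilde\Phi(x)$ sends the ball into itself. Brouwer's theorem gives $x$ with $\tilde\Phi(x)=0$. By (7) and (8), all $k$ means and covariances then agree exactly.

*Step 4: probability.* Given $(A,B)$, the vectors $(u_i,(I-B^TB)c_i)$ are diffeomorphic coordinates for the $c_i$. By the Riemann–Lebesgue lemma, the law of $(A,B,C,\theta)$ converges weakly, as $\delta\to0$, to the law in which $\theta$ is uniform and independent.

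Choose finitely many of the open neighborhoods from Step 3 whose union has limiting probability greater than $1-\alpha$. Let $\kappa$ be the smallest of their constants. By the portmanteau theorem, the union has probability at least $1-\alpha$ for all small $\epsilon$. On this event, take $\|O_1-I\|=\kappa\epsilon$. Then $d_P(A,AO_1)=\kappa\epsilon$ for small $\epsilon$. ∎

### Proof of Proposition 4.6

The rescaled process $Z=(X-x_i^*)/\delta$ has noise $\sqrt2\,d\mathsf B$ and drift

$$A\Big(\int_0^1\sigma'(u_i+t\delta Bz)\,dt\Big)Bz-z .$$

The point $u_i$ is $C^1$ in $(A,B)$. So this drift, its Jacobian in $z$, and its derivatives in $(A,B)$ are jointly continuous up to $\delta=0$, with at most linear growth in $z$. By Lemma A.1(c), the map from $(A,B)$ to the two rescaled covariances converges in $C^1$, as $\delta\to0$, to

$$(A,B)\mapsto\big(\Omega(A,B,\sigma'(u_i))\big)_{i=1,2}.$$

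The Lipschitz reconstruction in the proof of Theorem 4.3 shows that this limit almost surely has injective derivative at the true weights. Hence the covariance map is injective on a fixed neighborhood of the true weights for all small $\epsilon$.

By the same proof, any weights with matching covariances lie in this neighborhood after a common signed permutation, once $\epsilon$ is small. That permutation leaves the drift unchanged, because the components of $\sigma$ are equal and odd. The weights therefore agree up to a signed permutation. ∎
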